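# DIRECTIONAL DIFFERENTIABILITY OF THE OPTIMAL VALUE IN REGULAR QUADRATIC PROGRAMS UNDER CONVEX QUADRATIC CONSTRAINTS ON HILBERT SPACES: A CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

**KEYWORDS**

Nonconvex quadratic programming, quadratic constraints, Hilbert spaces, Legendre form, optimal value function, directional derivative.

**ABSTRACT**

We minimize a continuous quadratic function on a real Hilbert space under finitely many convex quadratic constraints, at parameters near which the optimal value is finite. If the Hessians of the constraints span a space of dimension at most two, the optimal value is Hadamard directionally differentiable under all perturbations that keep the constraints convex. The objective need not be convex or of Legendre type, and the infimum need not be attained. If the span may have dimension three or more, an objective Hessian guarantees this conclusion exactly when it is positive semidefinite or defines a Legendre form. For every other Hessian we construct three convex constraints, with a bounded feasible set and a Slater point, such that a one-sided derivative with respect to a single right-hand side does not exist.

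## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $\mathcal S(\mathcal H)$ is the space of bounded self-adjoint operators on it, with the operator norm. We write $T\succeq0$ when $T$ is positive semidefinite. The parameters form the closed convex cone

$$\Omega=\{\omega=(T_i,c_i,\alpha_i)_{i=0}^m\in(\mathcal S(\mathcal H)\times\mathcal H\times\mathbb R)^{m+1}: T_1,\dots,T_m\succeq0\}.$$

With $g_i(x,\omega)=\frac12\langle x,T_ix\rangle+\langle c_i,x\rangle+\alpha_i$, the problem to be studied is

$$\min\ g_0(x,\omega)\quad\text{s.t.}\quad x\in\mathcal H,\quad g_i(x,\omega)\le0,\ \ i=1,\dots,m.\tag{$QP_\omega$}$$

Its constraint set is $F(\omega)$, its solution set is $\mathrm{Sol}(QP_\omega)$, and its Lagrangian is $L(x,\lambda,\omega)=g_0(x,\omega)+\sum_{i\ge1}\lambda_ig_i(x,\omega)$. The optimal value function is

$$\varphi(\omega)=\inf\{g_0(x,\omega):x\in F(\omega)\}\in[-\infty,+\infty].$$

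From now on $(T_i,c_i,\alpha_i)$ are the data of an unperturbed parameter $\omega_0$. We call $\omega_0$ *regular* if $\varphi$ is finite on a neighborhood of $\omega_0$ in $\Omega$. For example, $\omega_0$ is regular if $F(\omega_0)$ is bounded and the Slater condition holds (Lemma 2.1). Put

$$k(\omega_0)=\dim\operatorname{span}\{T_1,\dots,T_m\}.$$

We say that $\varphi$ is *Hadamard directionally differentiable* at $\omega_0$ if

$$\varphi'(\omega_0,d)=\lim_{n\to\infty}\frac{\varphi(\omega_0+t_nd_n)-\varphi(\omega_0)}{t_n}$$

exists, is finite and depends only on $d$, whenever $t_n\downarrow0$, $d_n\to d$ and $\omega_0+t_nd_n\in\Omega$.

The existence of this limit is a basic question of sensitivity analysis. Gauvin and Tolle [9] bounded the Dini derivatives of an optimal value in terms of Lagrange multipliers. Their bounds agree when the multipliers are unique; see [2, 14] for recent developments. The classical results for nonunique multipliers use convexity [10], constant rank [12] or second-order conditions [3, Chapter 4], usually together with compactness of approximate solutions. Nonconvex quadratic programs in Euclidean spaces are treated in [15, 16]. In Hilbert spaces, Dong [5] obtained continuity and Lipschitz properties of $\varphi$ when $\langle x,T_0x\rangle$ is a Legendre form. Dong, Huyen and Thang [6] gave a differentiability theorem for linear constraints, that is, for $k(\omega_0)=0$. They assume a Legendre form, the Slater condition, a recession condition, and a condition (A) on sequences of perturbed solutions.

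This paper determines when the Legendre hypothesis is needed for differentiability. For a fixed operator $T_0$ and a fixed integer $k\ge0$, we prove the following.

> *The function $\varphi$ is Hadamard directionally differentiable at every regular parameter with objective operator $T_0$ and $k(\omega_0)\le k$ if and only if $k\le2$, or $T_0\succeq0$, or $\langle x,T_0x\rangle$ is a Legendre form.*

The case $k\le2$ covers the two-ellipsoid problem of Celis, Dennis and Tapia [4] and intersections of finitely many balls, with any finite number of further linear constraints. Its proof uses neither multipliers nor strong compactness of approximate solutions. It rests on the fact that two quadratic inequalities cut out only finitely many connected pieces of a polyhedron, in any dimension. This case and the "only if" part are the main contributions. The other two sufficient conditions follow from standard techniques, and we prove them to complete the classification.

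Section 2 contains the auxiliary results, Section 3 the main theorems, and Section 4 some concluding comments.

## 2. Lemmas

All quadratic functions below are continuous. The quadratic part of a quadratic function $q$ is denoted by $\hat q$, and the symmetric bilinear form of a quadratic form $Q$ by $Q(\cdot,\cdot)$. We put $r^+=\max\{r,0\}$.

A quadratic form $Q$ is a *Legendre form* if it is weakly lower semicontinuous and if $x_n\rightharpoonup x$ and $Q(x_n)\to Q(x)$ imply $x_n\to x$. By [11] and [3, Proposition 3.79], this holds if and only if $Q$ is the sum of a coercive form and a form of finite rank. Equivalently, $Q(y)\ge\gamma\|y\|^2$ on some closed subspace of finite codimension, for some $\gamma>0$.

The first lemma adapts the usual stability estimates; compare [5].

**Lemma 2.1.** *The parameter $\omega_0$ is regular if and only if both of the following hold:*

- (S) *there is $\bar x$ with $g_i(\bar x,\omega_0)<0$ for $i=1,\dots,m$;*
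- (G) *there are $\varepsilon,C>0$ with $g_0(x,\omega_0)\ge\varepsilon\|x\|^2-C$ on $F(\omega_0)$.*

*In this case there are a neighborhood $U$ of $\omega_0$ in $\Omega$ and a number $R$ with these properties.*

a) *If $\omega\in U$, $x\in F(\omega)$ and $g_0(x,\omega)\le\varphi(\omega)+1$, then $\|x\|\le R$.*

b) *For every $R'$ there is $\kappa>0$ such that $\varphi(\omega)\le g_0(x,\omega)+\kappa\sum_{i\ge1}g_i(x,\omega)^+$ for all $\omega\in U$ and $\|x\|\le R'$.*

c) *$\varphi$ is Lipschitz on $U$.*

d) *If $v_n\rightharpoonup0$ and $\limsup_n\langle v_n,T_iv_n\rangle\le0$ for $i=0,\dots,m$, then $v_n\to0$.*

*Proof.* Let $\omega_0$ be regular. Slightly increasing $\alpha_1,\dots,\alpha_m$ keeps the value finite, which gives (S). Replacing $T_0$ by $T_0-2\varepsilon I$ gives (G).

Conversely, assume (S) and (G). Choose $\eta>0$ and a bounded neighborhood $U$ on which $g_i(\bar x,\omega)\le-\eta$ for $i\ge1$. Suppose that

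$$\omega_n\to\omega_0,\quad x_n\in F(\omega_n),\quad g_0(x_n,\omega_n)\le g_0(\bar x,\omega_n)+1,\quad r_n:=\|x_n-\bar x\|\to\infty.$$

The unit vectors $v_n=(x_n-\bar x)/r_n$ then satisfy $\limsup\langle v_n,T_0v_n\rangle\le0$. Fix $s>\|\bar x\|$. For large $n$, convexity gives $g_i(\bar x+sv_n,\omega_n)\le-(1-s/r_n)\eta$ for $i\ge1$, and hence $\bar x+sv_n\in F(\omega_0)$. By (G),

$$\varepsilon(s-\|\bar x\|)^2-C\le g_0(\bar x,\omega_0)+s\|T_0\bar x+c_0\|,$$

which is false for large $s$. So, after shrinking $U$, the feasible points with value at most $g_0(\bar x,\omega)+1$ are bounded uniformly in $\omega\in U$. This proves regularity and a).

For b), let $\nu=\sum_{i\ge1}g_i(x,\omega)^+$. The point $x+\frac{\nu}{\nu+\eta}(\bar x-x)$ lies in $F(\omega)$, and its distance from $x$ is at most $(R'+\|\bar x\|)\nu/\eta$. Since the functions $g_0(\cdot,\omega)$, $\omega\in U$, are uniformly Lipschitz on bounded sets, b) follows.

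To get c), apply b) at $\omega$ to almost optimal points of $(QP_{\omega'})$, which are bounded by a). This yields $\varphi(\omega)\le\varphi(\omega')+C'\|\omega-\omega'\|$ for $\omega,\omega'\in U$.

In d), we have $\limsup g_i(\bar x+sv_n,\omega_0)\le g_i(\bar x,\omega_0)$ for every $s>0$ and every $i\ge0$. Thus $\bar x+sv_n$ is eventually feasible, and (G) gives $\varepsilon s^2\limsup\|v_n\|^2\le g_0(\bar x,\omega_0)+C$. Now let $s\to\infty$. □

Let $q_0,\dots,q_m$ and $p_0,\dots,p_m$ be quadratic functions on a Hilbert space. A sequence $(t_n,x_n)$ is *admissible* for this system if $t_n>0$, $t_n\to0$, $(x_n)$ is bounded, and

$$\limsup_{n\to\infty}\Big(\frac{q_i(x_n)}{t_n}+p_i(x_n)\Big)\le0,\qquad i=0,\dots,m.$$

We shall reduce differentiability to the following property.

**Property (P).** For every nonempty $\Delta\subset(0,\infty)$ with $\inf\Delta=0$, there is an admissible sequence with all $t_n\in\Delta$.

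Let $\omega_0$ be regular. Changing $\alpha_0$ only shifts $\varphi$, so in the proofs we take $\varphi(\omega_0)=0$. Call $d$ a *feasible direction* if $\omega_t:=\omega_0+td\in\Omega$ for small $t>0$. For such $d$, the number $a=\liminf_{t\downarrow0}\varphi(\omega_t)/t$ is finite by Lemma 2.1 c). We associate with $d$ the system

$$q_i=g_i(\cdot,\omega_0)\ \ (i\ge0),\qquad p_0=g_0(\cdot,d)-a,\qquad p_i=g_i(\cdot,d)\ \ (i\ge1).\tag{1}$$

**Lemma 2.2.** *Let $\omega_0$ be regular. For every feasible direction, system (1) has an admissible sequence. If it has property (P) for every feasible direction, then $\varphi$ is Hadamard directionally differentiable at $\omega_0$.*

*Proof.* Choose $t_n\downarrow0$ with $\varphi(\omega_{t_n})/t_n\to a$, and $x_n\in F(\omega_{t_n})$ with $g_0(x_n,\omega_{t_n})\le\varphi(\omega_{t_n})+t_n^2$. Since $g_i$ is linear in $\omega$, this sequence is admissible by Lemma 2.1 a).

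For any admissible sequence, Lemma 2.1 b) gives $\varphi(\omega_{t_n})\le at_n+o(t_n)$. Under (P), therefore, no set $\{t>0:\varphi(\omega_t)\ge(a+\varepsilon)t\}$ with $\varepsilon>0$ accumulates at $0$. Hence the limit $a(d)=\lim_{t\downarrow0}\varphi(\omega_0+td)/t$ exists for every feasible direction $d$.

Let $C'$ be a Lipschitz constant of $\varphi$ on $U$. Then $a(\cdot)$ is $C'$-Lipschitz, so it extends to the closure of the set of feasible directions. If $t_n\downarrow0$, $d_n\to d$ and $\omega_0+t_nd_n\in\Omega$, then $d$ lies in this closure. For every feasible direction $d'$,

$$\limsup_n|\varphi(\omega_0+t_nd_n)/t_n-a(d')|\le C'\|d-d'\|.$$

Letting $d'\to d$ finishes the proof. □

The topology of sets defined by two quadratic inequalities is studied in [1, 13], and dimension-free bounds like the next one appear in [13]. We give a direct proof of the version we need.

**Lemma 2.3.** *For quadratic forms $A,B$ on a real normed space, the set $X=\{x:A(x)<0,\ B(x)<0\}$ has at most four path components.*

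*Proof.* Since $X=-X$, it suffices to show that among any three points $x_1,x_2,x_3\in X$, some $x_i$ can be joined in $X$ to $x_j$ or $-x_j$ with $j\ne i$. Put $a_{ij}=A(x_i,x_j)$ and $b_{ij}=B(x_i,x_j)$. If $a_{ij}b_{ij}\ge0$ for some $i\neq j$, one of the segments $[x_i,\pm x_j]$ lies in $X$. So assume $a_{ij}b_{ij}<0$ for all $i\ne j$.

Exchanging $A$ and $B$ if necessary, we have $b_{12}b_{13}b_{23}<0$. Changing the signs of $x_2$ and $x_3$ as needed, we get $b_{ij}<0<a_{ij}$ for all $i\ne j$. Renumber the points so that $\mu=a_{12}/|b_{12}|$ is the smallest of the three ratios $a_{ij}/|b_{ij}|$. For $s\in[0,1]$ put

$$y_1=1-s,\qquad y_2=s,\qquad y_3=-\frac{b_{12}y_1y_2}{b_{13}y_1+b_{23}y_2}\le0.$$

Then $\sum_{i<j}b_{ij}y_iy_j=0$, and consequently

$$\sum_{i<j}a_{ij}y_iy_j=(a_{13}+\mu b_{13})y_1y_3+(a_{23}+\mu b_{23})y_2y_3\le0.$$

All $a_{ii}$ and $b_{ii}$ are negative, so the path $\sum_iy_ix_i$ joins $x_1$ to $x_2$ in $X$. □

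**Lemma 2.4.** *Let $V$ be a real normed space. Let $\ell_1,\dots,\ell_N$ be continuous linear functionals and $r_0,r_1,r_2$ quadratic functions on $V$, and let $\beta_0,\beta_1,\beta_2$ be nonzero numbers. Then*

$$Z=\{(v,t)\in V\times\mathbb R:\ |\ell_l(v)|\le1\ (l\le N),\quad r_i(v)<t\beta_i\ (i=0,1,2)\}$$

*has finitely many path components.*

*Proof.* The conditions on $t$ read

$$\max_{\beta_i>0}r_i(v)/\beta_i<t<\min_{\beta_i<0}r_i(v)/\beta_i.$$

Each endpoint is continuous in $v$ or identically infinite. Hence $Z$ has as many path components as its projection $Z'$ on $V$. There are at most two pairs $(i,j)$ with $\beta_i>0>\beta_j$, so

$$Z'=\{v:\ |\ell_l(v)|\le1\ (l\le N),\ r(v)<0,\ r'(v)<0\}$$

for two quadratic functions $r,r'$. Let $A,B$ be the quadratic forms on $V\times\mathbb R$ with $A(v,1)=r(v)$ and $B(v,1)=r'(v)$. Put

$$X=\{A<0,\ B<0\},\qquad K=\{(v,s):s\ge0,\ \pm\ell_l(v)\le s\ (l\le N)\}.$$

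In a path component $\mathcal C$ of $X\cap K$, choose a point at which the set $I$ of active inequalities of $K$ is maximal. Let $L_I$ be the subspace where these inequalities are equalities. A path in $X\cap L_I$ starting at this point cannot make another inequality active, since the first point where this happened would belong to $\mathcal C$. Thus $\mathcal C$ contains a whole path component of $X\cap L_I$. By Lemma 2.3, $X\cap K$ has at most $4\cdot2^{2N+1}$ path components.

Finally, suppose that a path $(v(\theta),s(\theta))$ joins $(v,1)$ to $(v',1)$ in $X\cap K$. Since $X$ is open and the path is compact, we may replace $s(\theta)$ by $\max\{s(\theta),\varepsilon\}$ for a small $\varepsilon>0$. Then $v(\theta)/s(\theta)$ joins $v$ to $v'$ in $Z'$. □

The next result is the core of the paper. It does not assume convexity.

**Proposition 2.1.** *Let $m\ge2$, and let $q_i,p_i$, $i=0,\dots,m$, be quadratic functions on a Hilbert space, with $q_3,\dots,q_m$ affine. Suppose that*

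- (B) *every sequence with $\limsup q_i(x_n)\le0$ for $i=0,\dots,m$ is bounded;*
- (K) *if $v_n\rightharpoonup0$ and $\limsup\hat q_i(v_n)\le0$ for $i=0,1,2$, then $v_n\to0$.*

*If the system has an admissible sequence, then it has property (P).*

*Proof.* Fix $\Delta$ as in (P).

*Step 1: choice of a sequence.* Among all admissible sequences $(t_n,x_n)$, choose one for which

$$J=\{j\ge3:\ (q_j(x_n)/t_n)\text{ is bounded}\}$$

has the largest number of elements. Put $J'=\{3,\dots,m\}\setminus J$. All the quotients $q_i(x_n)/t_n$ are bounded above, and subsequences are admissible. By maximality, $q_j(x_n)/t_n\to-\infty$ for $j\in J'$.

Passing to a subsequence, assume that

$$x_n\rightharpoonup z,\qquad p_i(x_n)\to u_i,\qquad q_i(x_n)\to\bar q_i\le0.$$

For $j\in J$ we have $q_j(z)=0$, so $q_j(x_n)=\langle\nabla q_j,x_n-z\rangle$. Hence the orthogonal projections $h_n$ of $(x_n-z)/t_n$ on $\operatorname{span}\{\nabla q_j:j\in J\}$ are bounded, and we may assume $h_n\to h$. Put

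$$v_n=x_n-z-t_nh_n,\qquad b_i=-u_i-\langle\nabla q_i(z),h\rangle.$$

Then $v_n\rightharpoonup0$, and $q_j(z+v)=0$ for all $j\in J$ and $v\in\operatorname{span}\{v_n\}$.

Whenever $y_n\rightharpoonup z$, $h_n'\to h$ and $0<\tau_n\to0$, expansion of $q_i$ gives

$$\frac{q_i(y_n+\tau_nh'_n)}{\tau_n}=\frac{q_i(y_n)}{\tau_n}+\langle\nabla q_i(z),h\rangle+o(1),\qquad p_i(y_n+\tau_nh_n')=p_i(y_n)+o(1).\tag{2}$$

Taking $y_n=z+v_n$, we obtain

$$\limsup_n\frac{q_i(z+v_n)}{t_n}\le b_i\ \ (i\ge0),\qquad\frac{q_j(z+v_n)}{t_n}\to-\infty\ \ (j\in J').\tag{3}$$

In particular, $b_j\ge0$ for $j\in J$.

Let $\mathcal F$ consist of the forms $\hat q_i$, $\hat p_i$ and $\|\cdot\|^2$. As $v_n\rightharpoonup0$, we can pass to a subsequence such that, for each $Q\in\mathcal F$, the limit $\sigma(Q)=\lim Q(v_n)$ exists and

$$|Q(v_n)-\sigma(Q)|\le2^{-n},\qquad|Q(v_n,v_l)|\le2^{-n-l}\quad(n\ne l).$$

For a finite sum $v=\sum_{n\ge N}a_nv_n$ with $\theta=\sum a_n^2$, the Cauchy–Schwarz inequality then yields

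$$|Q(v)-\theta\sigma(Q)|\le2^{1-N}\theta,\qquad Q\in\mathcal F.\tag{4}$$

Write $\sigma_i=\sigma(\hat q_i)$. Note that

$$\bar q_i=q_i(z)+\sigma_i,\qquad u_i=p_i(z)+\sigma(\hat p_i).\tag{5}$$

*Step 2: moving along a path.* Fix $N\ge1$, and choose $\delta\in(0,1/N)$ with $b_i+\delta\ne0$ for $i=0,1,2$. Let $Z_N$ be the set of pairs $(v,t)$ such that

$$v\in\operatorname{span}\{v_n:n\ge N\},\qquad|\langle v,v_l\rangle|\le1/N\quad(l\le N),$$

and, for $i=0,1,2$,

$$q_i(z+v)<\begin{cases}t(b_i+\delta)&\text{if }\bar q_i=0,\\ \bar q_i+\delta+t&\text{if }\bar q_i<0.\end{cases}$$

This set contains $(v_n,t_n)$ for all large $n$. By Lemma 2.4, infinitely many of these pairs lie in one path component.

Take $s\in\Delta$ with $s<1/N$. By (3), that component contains a pair $(v_n,t_n)$ with $t_n<s$ and $q_j(z+v_n)<t_nb_j$ for all $j\in J'$. Next take $s'\in\Delta$ with $s'<t_n$, and a pair $(v_{n'},t_{n'})$ in the same component with $t_{n'}<s'$.

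Follow a path in $Z_N$ from the first pair to the second. Stop as soon as either $t\in\{s,s'\}$ or $q_j(z+v)=tb_j$ for some $j\in J'$. The stopping point $(w_N,\tau_N)\in Z_N$ satisfies $0<\tau_N<1/N$ and $q_j(z+w_N)\le\tau_Nb_j$ for all $j\ge3$. Moreover,

$$\tau_N\in\Delta\quad\text{or}\quad q_j(z+w_N)=\tau_Nb_j\ \text{ for some }j\in J'.\tag{6}$$

Now let $N\to\infty$. By (B), the sequence $(w_N)$ is bounded. It lies in the span of the $v_l$, and $\langle w_N,v_l\rangle\to0$ for each $l$. Hence $w_N\rightharpoonup0$. The construction and (5) give

$$\limsup_N\frac{q_i(z+w_N)}{\tau_N}\le b_i\ \ (i\ge0),\qquad\limsup_N\hat q_i(w_N)\le\sigma_i\ \ (i=0,1,2).\tag{7}$$

*Step 3: restoring the values of $p_i$.* Along a subsequence, we shall find $\tilde w_N\rightharpoonup0$ such that, for all $i\ge0$ and $j\ge3$,

$$p_i(z+\tilde w_N)\to u_i,\qquad\limsup_N\frac{q_i(z+\tilde w_N)}{\tau_N}\le b_i,\qquad q_j(z+\tilde w_N)=q_j(z+w_N)+o(\tau_N).\tag{8}$$

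If $\sigma(\|\cdot\|^2)=0$, then $\sigma$ vanishes on $\mathcal F$. By (7) and (K), $w_N\to0$, and we take $\tilde w_N=w_N$.

Suppose that $\sigma(\|\cdot\|^2)>0$. Write $w_N$ as in (4), with sum of squared coefficients $\theta_N$. By (4) for $Q=\|\cdot\|^2$, the numbers $\theta_N$ are bounded, so we may assume $\theta_N\to\theta$. Then $Q(w_N)\to\theta\sigma(Q)$ for all $Q\in\mathcal F$, and (7) gives

$$(\theta-1)\sigma_i\le0,\qquad i=0,1,2.$$

Since $v_n\not\to0$, condition (K) shows that one of these $\sigma_i$ is positive. Therefore $\theta\le1$. If $\theta=1$, we again take $\tilde w_N=w_N$.

Let $\theta<1$. Then all $\sigma_i$ are nonnegative. If $\sigma_i>0$ and $0\le r<\sqrt{1-\theta}$, we have

$$q_i(z+w_N)+r^2\sigma_i\to\bar q_i-(1-\theta-r^2)\sigma_i<0.$$

So we can let $r_N$ tend to $\sqrt{1-\theta}$ slowly enough that

$$q_i(z+w_N)+r_N^2\sigma_i\le\tau_Nb_i$$

for all large $N$ and all $i$ with $\sigma_i>0$. For fixed $N$ and each function $g$ among the $q_i$ and $p_i$,

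$$\lim_{l\to\infty}g(z+w_N+r_Nv_l)=g(z+w_N)+r_N^2\sigma(\hat g).$$

Choose $l\ge N$ for which all these limits are reached to within $\tau_N/N$, and put $\tilde w_N=w_N+r_Nv_l$. The functions $q_i$ with $\sigma_i=0$, including the affine ones, change only by $o(\tau_N)$. Also $\theta+r_N^2\to1$, so $p_i(z+\tilde w_N)\to u_i$ by (5). This proves (8).

*Step 4: conclusion.* By (2) and (8), the sequence $(\tau_N,\ z+\tilde w_N+\tau_Nh)$ is admissible, and its quotients $q_j/\tau_N$ are bounded for $j\in J$. If the second alternative in (6) held infinitely often, a subsequence would also have a bounded quotient for some $j\in J'$. This contradicts the maximality of $J$. Hence $\tau_N\in\Delta$ for all large $N$. □

The use of almost orthogonal weakly null vectors in Step 3 is a familiar device from the theory of the essential numerical range [8].

## 3. Main results

We begin with the sufficient conditions. For part (iii) we use two facts from [7]. The structure $\mathbb R_{\rm an}$, generated by the restrictions of real analytic functions to compact boxes, is o-minimal. A function of one variable definable in an o-minimal structure is piecewise monotone, with finitely many pieces.

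**Theorem 3.1.** *Let $\omega_0\in\Omega$ be regular. Suppose that at least one of the following holds:*

- (i) *$k(\omega_0)\le2$;*
- (ii) *$T_0\succeq0$;*
- (iii) *$\langle x,T_0x\rangle$ is a Legendre form.*

*Then $\varphi$ is Hadamard directionally differentiable at $\omega_0$.*

Condition (i) concerns $\omega_0$ only. The perturbed constraint operators may span a larger space.

*Proof.* Fix a feasible direction $d$ and consider system (1).

(i) By appending the unperturbed constraint $-1\le0$ if necessary, we may assume $m\ge2$. The operators $T_1,\dots,T_m\succeq0$ generate a pointed cone of dimension at most two. After renumbering, we therefore have

$$T_i=\gamma_{i1}T_1+\gamma_{i2}T_2,\qquad\gamma_{i1},\gamma_{i2}\ge0\qquad(i\ge1),$$

with coefficients $(1,0)$ for $i=1$ and $(0,1)$ for $i=2$. On $\mathcal H\times\mathbb R^2$ define

$$\tilde q_0=q_0(x),\qquad\tilde q_1=\hat q_1(x)-s_1,\qquad\tilde q_2=\hat q_2(x)-s_2,$$

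$$\tilde q_{2+i}=\gamma_{i1}s_1+\gamma_{i2}s_2+\langle c_i,x\rangle+\alpha_i\qquad(i=1,\dots,m).$$

Put $\tilde p_0=p_0(x)$, $\tilde p_1=\tilde p_2=0$ and $\tilde p_{2+i}=p_i(x)$. Then

$$q_i=\tilde q_{2+i}+\gamma_{i1}\tilde q_1+\gamma_{i2}\tilde q_2,\qquad i\ge1.\tag{9}$$

An admissible sequence for (1) lifts to one for the new system, by setting $s_1=\hat q_1(x)$ and $s_2=\hat q_2(x)$. By (9), every admissible sequence for the new system projects to one for (1). In view of Proposition 2.1 and Lemma 2.2, it remains to check (B) and (K) for the new system.

Condition (K) follows from Lemma 2.1 d), because the $\gamma_{i1},\gamma_{i2}$ are nonnegative and weak convergence in $\mathbb R^2$ is strong.

For (B), let $\limsup\tilde q_j(x_n,s^n)\le0$ for all $j$. By (9), $\limsup q_i(x_n)\le0$ for all $i$. Lowering $\alpha_1,\dots,\alpha_m$ by amounts tending to zero makes $x_n$ feasible, so $(x_n)$ is bounded by Lemma 2.1 a) and c). The functions $\tilde q_1,\tilde q_2$ now bound $s^n$ from below, and $\tilde q_3,\tilde q_4$ bound it from above.

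(ii) Let $(t_n,x_n)$ be admissible, with $p_i(x_n)\to u_i$, and let $\Delta$ be as in (P). Choose $\tau_n\in\Delta$ with $\tau_n<t_n/n$, and then $l(n)\ge n$ with $t_{l(n)}<\tau_n/n$. Put

$$y_n=\Big(1-\frac{\tau_n}{t_n}\Big)x_{l(n)}+\frac{\tau_n}{t_n}x_n.$$

Since $\|y_n-x_{l(n)}\|\to0$, we have $p_i(y_n)\to u_i$. All the $q_i$ are convex, and $q_i(x_l)\le Ct_l$ for a constant $C>0$. Hence

$$\frac{q_i(y_n)}{\tau_n}\le\frac Cn+\frac{q_i(x_n)}{t_n}.$$

Thus $(\tau_n,y_n)$ is admissible, and Lemma 2.2 applies.

(iii) We use a reduction of Lyapunov–Schmidt type. Write $\mathcal H=E\oplus E^\perp$, where $\dim E<\infty$ and $\langle y,T_0y\rangle$ is coercive on $E^\perp$. Choose $t_0>0$ so that, for $t\in[0,t_0]$, we have $\omega_t\in U$ and the objective forms are uniformly coercive on $E^\perp$. Let $E_R=\{e\in E:\|e\|\le R\}$, with $R$ from Lemma 2.1.

By coercivity there is $R'$ such that $g_0(x,\omega_t)>\varphi(\omega_t)$ whenever $x\in E_R+E^\perp$, $\|x\|>R'$ and $t\in[0,t_0]$. Take the corresponding $\kappa$. Lemma 2.1 a) and b) give

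$$\varphi(\omega_t)=\inf_{e\in E_R}\ \inf_{y\in E^\perp}\ \max_{\lambda\in[0,\kappa]^m}L(e+y,\lambda,\omega_t).$$

The Lagrangian is continuous, convex in $y$ and affine in $\lambda$, and $\lambda$ ranges over a compact convex set. The minimax theorem therefore lets us exchange the two inner operations.

Let $M(\lambda,t)$ be the Hessian of $y\mapsto L(e+y,\lambda,\omega_t)$ on $E^\perp$, and let $b(e,\lambda,t)$ be its gradient at $y=0$. Both are polynomial in their arguments, and $M$ is uniformly coercive. Hence

$$\Theta(e,\lambda,t):=\min_{y\in E^\perp}L(e+y,\lambda,\omega_t)=L(e,\lambda,\omega_t)-\tfrac12\langle b,M^{-1}b\rangle$$

is real analytic near the compact set $E_R\times[0,\kappa]^m\times[0,t_0]$. It follows that $\varphi(\omega_t)=\min_e\max_\lambda\Theta(e,\lambda,t)$ is definable in $\mathbb R_{\rm an}$. The bounded function $\varphi(\omega_t)/t$ is thus monotone near $0$ and has a limit. The last paragraph of the proof of Lemma 2.2 gives Hadamard differentiability. □

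The next theorem shows that no other objective operator guarantees differentiability under three constraints. As in the example of Gauvin and Tolle [9], two constraints are tangent. The third makes the cost of moving along them oscillate between scales.

**Theorem 3.2.** *Let $T\in\mathcal S(\mathcal H)$. Suppose that $T$ is not positive semidefinite and that $\langle x,Tx\rangle$ is not a Legendre form. Then there is $\omega_0\in\Omega$, with $m=3$ and $T_0=T$, such that*

- (i) *$F(\omega_0)$ is bounded and the Slater condition holds, so that $\omega_0$ is regular;*
- (ii) *if $\omega_t$ is obtained by replacing $\alpha_2$ with $\alpha_2+t$, then*

$$\liminf_{t\downarrow0}\frac{\varphi(\omega_t)-\varphi(\omega_0)}t=0,\qquad\limsup_{t\downarrow0}\frac{\varphi(\omega_t)-\varphi(\omega_0)}t=1.$$

*Proof. Construction.* Choose $e$ with $\frac12\langle e,Te\rangle=-1$, and let $\mathcal H_1=(Te)^\perp$. Every $x$ decomposes uniquely and continuously as $x=\zeta e+y$ with $\zeta\in\mathbb R$ and $y\in\mathcal H_1$. For some $B\in\mathcal S(\mathcal H_1)$,

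$$\tfrac12\langle x,Tx\rangle=-\zeta^2+\langle y,By\rangle.$$

The form of $B$ is not coercive on any closed subspace of finite codimension. Hence the essential spectrum of $B$ contains a point $-\mu\le0$. Put

$$S=B+\mu I,\qquad W=|S|-S,\qquad\rho_n=2^{-3^n}\quad(n\ge1).$$

Then $0\preceq W\preceq2|S|$ and $\rho_{n+1}=\rho_n^3$. By Weyl's criterion, there are orthonormal vectors $e_0,e_1,\dots$ in $\mathcal H_1$ with $\|Se_n\|\le\rho_n^4$ for $n\ge1$. In particular,

$$\langle e_n,|S|e_n\rangle\le\rho_n^4,\qquad n\ge1.\tag{10}$$

Write $\xi=\langle y,e_0\rangle$ and $y_j=\langle y,e_j\rangle$, and define the nonnegative quadratic form

$$D(x)=\Big(\zeta-\sum_{j\ge1}\rho_jy_j\Big)^2+\sum_{j\ge1}\rho_j^4y_j^2.$$

The data of $\omega_0$ are given by

$$\begin{aligned}
g_0&=\tfrac12\langle x,Tx\rangle+\xi+\mu=\xi-\zeta^2+\langle y,Sy\rangle+\mu(1-\|y\|^2),\\
g_1&=\zeta^2+\langle y,Wy\rangle+D(x)-\xi,\\
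g_2&=\zeta^2-\xi\zeta+\xi^2+\langle y,Wy\rangle-\xi,\\
g_3&=\|y\|^2-1.
\end{aligned}$$

The three constraints are convex, and $\varepsilon e_0$ is a Slater point for small $\varepsilon>0$. Feasible points satisfy $\|y\|\le1$ and $\zeta^2\le\xi\le1$. This proves (i).

Let $t\ge0$ and $x\in F(\omega_t)$. From $g_0\ge g_0+g_1$ and $g_0\ge g_0+g_2+t$ we get

$$g_0\ge\langle y,|S|y\rangle+D(x)\ge0,\qquad g_0\ge t-\xi\zeta.\tag{11}$$

In particular, $\varphi(\omega_t)\ge0$.

*The lower limit.* Let $\rho=\rho_n$ with $n$ large, and take

$$\zeta=\rho/2,\qquad\xi=\zeta^2+\rho^{7/2},\qquad y=\xi e_0+\tfrac12e_n+\sqrt{\tfrac34-\xi^2}\;e_{n+1}.$$

Then $\|y\|=1$ and $D(x)=O(\rho^4)$. By (10), also $\langle y,|S|y\rangle=O(\rho^4)$. Therefore

$$g_0=\rho^{7/2}+O(\rho^4),\qquad g_1=-\rho^{7/2}+O(\rho^4),\qquad g_2=-\rho^3/8+o(\rho^3).$$

This point is feasible for all $t\in[0,t_n]$, where $t_n=\rho_n^3/16$. Hence $\varphi(\omega_0)=0$ and $\varphi(\omega_{t_n})/t_n\to0$.

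*The upper limit.* Let $\rho=\rho_n$ and $t=\rho^8$. Suppose that $x\in F(\omega_t)$ and $g_0(x)<t$. By (11), $D(x)<\rho^8$, so $\rho_j|y_j|\le\rho^4/\rho_j$ for every $j$. Using also $|y_j|\le1$, we find

$$|\zeta|\le\rho^4+\sum_{j\le n}\frac{\rho^4}{\rho_j}+\sum_{j>n}\rho_j\le\rho^4+2\rho^3+2\rho^3\le5\rho^3.$$

The formula for $g_0$ and (11) give

$$0\le\xi\le g_0+\zeta^2+\langle y,|S|y\rangle\le2t+\zeta^2\le27\rho^6.$$

By (11) again, $g_0\ge t-135\rho^9$. Thus $\varphi(\omega_t)/t\ge1-135\rho_n$ for $t=\rho_n^8$, and the upper limit is at least $1$.

For the reverse inequality, let $t>0$ be small. Take $\zeta=0$, $\xi=t+t^{3/2}$ and $y=\xi e_0+\sqrt{1-\xi^2}\,e_n$, where $\rho_n\le t$. Then $D(x)$ and $\langle y,|S|y\rangle$ are $O(t^2)$. So the point lies in $F(\omega_t)$ and has value $t+o(t)$. □

Together, Theorems 3.1 and 3.2 give the classification.

**Theorem 3.3.** *For $T\in\mathcal S(\mathcal H)$ and an integer $k\ge0$, the following are equivalent.*

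a) *For every $m$, the function $\varphi$ is Hadamard directionally differentiable at every regular $\omega_0$ with $T_0=T$ and $k(\omega_0)\le k$.*

b) *$k\le2$, or $T\succeq0$, or $\langle x,Tx\rangle$ is a Legendre form.*

For linear constraints we also recover the formula of [6], without condition (A). In finite dimensions the underlying idea goes back to Janin [12]. Let $\Lambda(x,\omega_0)$ be the set of Lagrange multipliers at a solution $x$.

**Corollary 3.1.** *If $\omega_0$ is regular and $T_1=\dots=T_m=0$, then for every feasible direction $d$,*

$$\varphi'(\omega_0,d)=\min_{x\in\mathrm{Sol}(QP_{\omega_0})}\ \max_{\lambda\in\Lambda(x,\omega_0)}L(x,\lambda,d).\tag{12}$$

*Proof.* By Theorem 3.1, the derivative is the number $a$ in (1). Take an admissible sequence with $x_n\rightharpoonup z$. Then $z$ is feasible, so $q_0(z)\ge0\ge\limsup q_0(x_n)$. Lemma 2.1 d) gives $x_n\to z$, and $z$ is a solution.

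Let $I$ be the active set at $z$. For some $\varepsilon_n\to0$, the vector $(x_n-z)/t_n$ belongs to

$$P_n=\{h:\langle c_i,h\rangle\le\varepsilon_n-p_i(z),\ i\in I\}.$$

The polyhedra $P_n\cap\operatorname{span}\{c_i:i\in I\}$ are pointed and have uniformly bounded vertices. Hence $(x_n-z)/t_n=h_n+k_n$, where $h_n\in P_n$ is bounded and $\langle c_i,k_n\rangle\le0$ for $i\in I$. Thus $x_n-t_nh_n\in F(\omega_0)$ for large $n$. For every $\lambda\in\Lambda(z,\omega_0)$,

$$0\le\frac{q_0(x_n-t_nh_n)}{t_n}\le-p_0(z)+\sum_{i\in I}\lambda_i\langle c_i,h_n\rangle+o(1)\le a-L(z,\lambda,d)+o(1).$$

Conversely, let $x$ be a solution, and let $h$ satisfy $\langle c_i,h\rangle+g_i(x,d)\le0$ for the indices active at $x$. Such vectors exist by (S). Lemma 2.1 b), applied at $x+th$, gives $a\le g_0(x,d)+\langle T_0x+c_0,h\rangle$. By linear programming duality, the infimum of the right side over $h$ equals $\max_{\lambda\in\Lambda(x,\omega_0)}L(x,\lambda,d)$. □

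**Remark 3.1.** The hypotheses of [6, Theorem 3.1] other than (A) imply regularity. They are (S), the Legendre property, and $\langle v,T_0v\rangle>0$ for every nonzero recession direction $v$ of the polyhedron $F(\omega_0)$. If (G) failed, there would be feasible points with $\|x_n\|\to\infty$ such that $v_n=x_n/\|x_n\|\rightharpoonup v$ and $\limsup\langle v_n,T_0v_n\rangle\le0$. Then $v$ is a recession direction with $\langle v,T_0v\rangle\le0$, so $v=0$. The Legendre property would force the unit vectors $v_n$ to tend to $0$, which is impossible.

**Remark 3.2.** Formula (12) already fails for $k(\omega_0)=1$, so Theorem 3.1 (i) cannot be obtained by verifying it. In the manner of [9], minimize $\xi-\zeta^2$ on $\mathbb R^2$ subject to $2\zeta^2\le\xi$ and $t\le\xi\le1$. The value is $t/2$ for $t\in[0,1]$, whereas the right side of (12) equals $1$.

**Remark 3.3.** The failure in Theorem 3.2 is not caused by a lack of solutions. When $\dim\mathcal H=\infty$, the theorem applies to a negative semidefinite operator $T$ of rank one. The objective is then weakly continuous, and $(QP_{\omega_t})$ has a solution for every small $t\ge0$.

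## 4. Conclusions

For regular quadratic programs with convex quadratic constraints, the role of the Legendre hypothesis depends on the dimension spanned by the constraint Hessians. Up to dimension two, the optimal value is Hadamard directionally differentiable for every quadratic objective. From dimension three on, the positive semidefinite forms and the Legendre forms are exactly the objective forms that guarantee this property. We have given an explicit formula for the derivative only under linear constraints. Finding one for dimensions one and two is a natural next question.
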